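\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\eps{\varepsilon}
\newcommand\Os{O^{*}}
\newcommand\Tag{\textbf{Tag}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\spn}{span}

\title{Dictionary learning with no assumptions on the dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dictionary learning one is handed $Y=AX+E$ and has to find the dictionary
$A\in\R^{n\times m}$ and the column-sparse matrix $X\in\R^{m\times p}$. The
ER-SpUD algorithm does this for every invertible $A$, however ill-conditioned,
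from $O(n\log n)$ samples. For overcomplete dictionaries, the known efficient
algorithms depend on incoherence or on some other quantitative nondegeneracy.

We show that if the supports are random and of size at most a small power of $m$,
then no assumption on $A$ is needed, not even a spark condition. Fix
$\gamma>0$. From $m^{1+\gamma}$ samples, with adversarial coefficient values and
noise, our algorithm finds $m^{1+\gamma/2}$ vectors over which almost every
sample is $m^{\gamma}$-sparse, up to an error close to the noise level. In the
noiseless Bernoulli-gaussian model it splits almost every sample into its true
summands $x_{ij}a_i$, modulo a single subspace of dimension $m^\gamma$. We prove
that an exceptional subspace cannot be avoided in general. It can be removed
whenever quotients by small subspaces merge few atoms, and then almost all atoms
are recovered outright. The running time is polynomial in the dimensions and in
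the logarithm of the accuracy, and the number of samples depends neither on $A$
nor on the accuracy.
\end{abstract}

\section{Introduction}

A \emph{dictionary} is a matrix $A\in\R^{n\times m}$, and its columns
$a_1,\dots,a_m$ are called \emph{atoms}. We observe $p$ samples
$y_j=Ax_j+e_j$, or in matrix form
\[ Y=AX+E, \]
where $x_j$ is supported on a small set $S_j\subseteq[m]$ and $e_j$ is noise.
There are two natural goals. One is to find some small dictionary in which the
samples are sparse, which is what compression requires. The other is to find the
atoms that produced the samples.

Throughout, the supports are random: each $S_j$ contains each $i\in[m]$
independently with probability $\theta$. We speak of the \emph{continuous model}
if moreover $E=0$ and the values $x_{ij}$, $i\in S_j$, are independent draws from
a fixed symmetric subgaussian distribution with bounded density. The
Bernoulli-gaussian model is the main example.

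\subsection{Prior work}

\begin{figure}
\centering\small
\begin{tabular}{|ccccc|}
\hline
ref & overcomplete & assumption on $A$ & sparsity & finds atoms\\
\hline\hline
\cite{SWW12,BN16,Ada16} & No & invertible & $O(\sqrt n)$ & Yes\\
\cite{AAJNT14,AGM14} & Yes & incoherent & below $\sqrt n$ & Yes\\
\cite{BKS15} & Yes & unit atoms, $\|A\|=O(1)$ & $n^{1-\Omega(1)}$ & to constant error\\
\cite{NW22} & Yes & incoherent, nearly tight, RIP & $n/\mathrm{polylog}\,n$ & Yes\\
\cite{BT19} & Yes & $\|x_j\|/\|y_j\|$ bounded & any & No\\
\hline
Theorem~\ref{thm:improper} & Yes & none & $m^{c}$ & No\\
Theorem~\ref{thm:summands} & Yes & none & $m^{c}$ & most, modulo a subspace\\
\hline
\end{tabular}
\caption{Polynomial-time algorithms and what they ask of the dictionary.}
\label{fig:table}
\end{figure}

Spielman, Wang and Wright \cite{SWW12} introduced ER-SpUD, which recovers any
invertible dictionary at sparsity $O(\sqrt n)$. Following work of Luh and Vu
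\cite{LV15}, B{\l}asiok and Nelson \cite{BN16} and Adamczak \cite{Ada16} proved
that a variant of it needs only $O(n\log n)$ samples. The geometry of $A$ is
irrelevant to these results because $Y$ and $X$ have the same row space. This
fails as soon as $m>n$.

Algorithms for overcomplete dictionaries do depend on the geometry; see
Figure~\ref{fig:table}. Clustering and spectral methods
\cite{AAJNT14,AGM14,NW22} need incoherent atoms. The sum-of-squares methods
\cite{BKS15,MSS16} allow correlated unit atoms, but the exponent of their running
time grows with $\|A\|$ and with the accuracy. Overcomplete independent component
analysis \cite{GVX14} pays polynomially for the condition number of a tensor power
of the atoms. Uniqueness is known under a spark condition, that is, when small sets
of atoms are linearly independent \cite{AEB06,HS15}, but those proofs do not give
efficient algorithms. Bhaskara and Tai \cite{BT19} give up on finding the atoms and
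allow arbitrary supports. The size and sparsity of their output are polynomial in the
inverse accuracy and in $\max_j\|x_j\|/\|y_j\|$, a ratio that is unbounded for
ill-conditioned dictionaries.

In \cite{BN16} the ``holy grail'' of the area is described by seven features: nearly
linear sample complexity, noise tolerance, overcompleteness, large sparsity, no
assumptions on $A$, a fast algorithm, and few assumptions on $X$. We address the
apparent conflict between overcompleteness and making no assumptions on $A$.

\paragraph{Our contribution:}
For every $\gamma\in(0,1/5]$ there is $c=c(\gamma)>0$ such that the three theorems
below hold whenever
\[ 2\le\theta m\le m^{c}\qquad\text{and}\qquad m^{1+\gamma}\le p\le m^{1/\gamma}. \]
The dimension $n$ is arbitrary, and $o(1)$ refers to $m\to\infty$. The algorithms
are randomized and are given the numerical parameters. We count arithmetic
operations on reals, with eigendecomposition as a primitive of polynomial cost.
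We write $P_V$ for the orthogonal projection onto $V$, and $P_V^\perp=I-P_V$.

\begin{theorem}[Any dictionary, any values]\label{thm:improper}
With probability $1-o(1)$ over the supports, the following holds for every $A$,
every $X$ with these supports, every $E$ and every $\rho\in(0,1)$ such that
$\|y_j\|\le1$ and $\|e_j\|\le\rho$ for all $j$. In time $\poly(n,p,\log\frac1\rho)$
and with probability $1-o(1)$, one can compute a matrix $A'$ with at most
$m^{1+\gamma/2}$ columns and $m^\gamma$-sparse vectors $x'_j$ such that
\[ \|y_j-A'x'_j\|\le m^\gamma\rho^{1-\gamma} \]
for all but an $m^{-10c}$ fraction of the indices $j$.
\end{theorem}

Without noise, $\rho$ can be taken exponentially small at no cost in samples,
dictionary size or sparsity. Since $\gamma$ is arbitrary, the theorem has content
for every polynomial degree of overcompleteness.

\begin{theorem}[Any dictionary, true summands]\label{thm:summands}
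Let $X$ follow the continuous model, let $A$ be any matrix with $\|a_i\|\le1$,
and let $\rho\in(0,1)$. In time $\poly(n,p,\log\frac1\rho)$ one can compute a
subspace $H$ with $\dim H\le m^\gamma$, and a list of vectors for each sample,
with the following property. With probability $1-o(1)$, for all but an $m^{-10c}$
fraction of the indices $j$, the $j$th list can be padded with zero vectors and
indexed as $(v_{ij})_{i\in S_j}$ so that
\[ \|P_H^\perp(v_{ij}-x_{ij}a_i)\|\le\rho\qquad\text{for all } i\in S_j. \]
\end{theorem}

Appendix~\ref{app:lower} shows that any algorithm with polynomially many samples
needs $\dim H=\Omega(\theta m/\log^2m)$, even for unit atoms at pairwise angles
at least $1/m$. The subspace can be removed under the following condition. Call $A$
\emph{$\kappa$-separated} if for every subspace $H$ of dimension at most $m^\gamma$
one can delete at most $m^{1-\gamma}$ atoms so that $\|P_H^\perp Av\|\ge\|v\|/\kappa$
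for all $2$-sparse $v$ supported on the other atoms.

\begin{theorem}[True atoms]\label{thm:atoms}
In the setting of Theorem~\ref{thm:summands}, let $A$ be $\kappa$-separated. In
time $\poly(n,p,\log\frac\kappa\rho)$ one can compute at most $m+m^{1-c}$ vectors
such that, with probability $1-o(1)$, all but $m^{1-c}$ atoms are within $\rho$ of a
multiple of one of them.
\end{theorem}

Separation is much weaker than a spark condition. Let $r=m^\gamma$ and suppose
$\|Av\|\ge\|v\|/\kappa$ for all $(2r+2)$-sparse $v$. Any $r+1$ disjointly supported
$2$-sparse unit vectors have a unit combination $v$ with $P_HAv=0$. So they cannot
all satisfy $\|P_H^\perp Av\|<1/(\kappa\sqrt{r+1})$, and deleting the supports of a
maximal such family shows that $A$ is $\kappa\sqrt{r+1}$-separated. On the other
hand, consider the \emph{grid} dictionary with atoms $(u_a+u'_b)/\sqrt2$,
$a,b\le\sqrt m$, where the $u_a,u'_b$ are orthonormal. It has dependent sets of four
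atoms. Yet it is $O(1)$-separated: delete the atoms that involve one of the at most
$100r$ basis vectors whose projection on $H$ is longer than $1/10$. The grid also shows
that Theorem~\ref{thm:summands} is false for $\pm1$ values, since a sample then does
not determine its summands.

We do not obtain all seven features. The exponent $c(\gamma)$ is very small, a
vanishing fraction of the samples and atoms is missed, and the running time is
polynomial but not practical.

\subsection{Approach overview}

Correlation-based methods see only the largest scale in the data. An arbitrary
dictionary can have many scales, and the large ones must be cancelled very accurately
before the small ones become visible. Each attempt to decide which samples share an
atom makes some mistakes, so we cannot afford one attempt per scale.

Our algorithm, \Tag{} (Figure~\ref{fig:alg}), makes a number of such attempts that
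does not depend on the number of scales. Each sample carries a few \emph{labels}, and
each label owns an ellipsoid. A numerical step adjusts the ellipsoids to explain the
samples as well as possible, with a penalty on volume. When this step gets stuck, the
normalized residuals of the unexplained samples are spread over many directions. We
show that each residual is then close to a combination of vectors attached to the
individual atoms of the sample.

A combinatorial step now compares all pairs of residuals and gives each unexplained
sample a \emph{tag}, namely its best match under random weights. The tag turns out to
be determined by a single atom of the sample. Tags that occur together unusually
often are bundled into labels. Because residuals are spread, each new tag is rare
among the samples with a given label. The tags of one atom cannot become jointly much
rarer than $1/m$, so an atom receives only a constant number of them in each sample.
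The process therefore ends after $\poly(m^c)$ rounds, and it can only end by
explaining almost all samples.

\subsection{Recent and related work}

Closest in spirit is the work of Chandrasekaran, Meka and Stavropoulos \cite{CMS25}.
They show that sparse regression against an arbitrary \emph{known} matrix is easy on
random supports, using a preconditioner with a small exceptional set. Here the matrix
is unknown.

Several of our tools are borrowed. The numerical step and Lemma~\ref{lem:forster} are
regularized versions of Tyler's estimator \cite{Tyl87} and Forster's transform
\cite{For02}; see also \cite{HM13}. The exponential weights follow Andoni's use of
max-stability \cite{And17}. Samples serve as test directions in
\cite{SWW12,AGM14,BT19}, and trying all pairs of samples is the modification of
ER-SpUD made in \cite{BN16,Ada16}. The last step of Theorem~\ref{thm:atoms} rests on
the $\ell_1$ concentration theorem of \cite{BN16}.

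\section{Sufficient conditions for successful recovery}\label{sec:conditions}

\paragraph{Parameters.}
We take $m$ large and ignore roundings. The constants
\[ h=\lceil200/\gamma\rceil,\qquad R=(h^2+1)(h+1)^{h+1},\qquad \alpha=300/\gamma^2 \]
depend only on $\gamma$. Put $\sigma=m^c$ and
\[ s=2\sigma,\qquad \beta=\sigma^{-11},\qquad B=3sR/\beta,\qquad \Gamma=(B+1)^R,\qquad
\pi_0=\frac{\beta}{10B\Gamma m}. \]
Finally put $D=m^{\gamma/100}$ and
\[ \delta=D^{-2},\qquad K=D^5,\qquad d=D^{10},\qquad k=D^{45},\qquad \Xi=e^D. \]
The notation $\Os(\cdot)$ hides a power of $\sigma$ whose exponent depends only on
$\gamma$. Thus $s,B,\Gamma=\Os(1)$ and $1/\pi_0=\Os(m)$. We choose $c$ last, so small
that every hidden factor is at most $D^{1/10}$. In particular
$\pi_0\ge m^{-2}\ge D^{-h}$. We also call the sample $y_j$ ``column $j$'', and write
$\E_j$ for the average over $j\in[p]$.

\paragraph{The algorithm.}
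Each column has a set $F_j$ of tags, at most one from each round. For a set $\nu$ of
tags, let $\pi(\nu)$ be the fraction of columns with $\nu\subseteq F_j$. This number
does not change once the tags in $\nu$ have been handed out.

\begin{definition}\label{def:bundle}
\emph{Bundles} are defined recursively. Every single tag is a bundle. A set $\nu$ of at
most $R$ tags is a bundle if
\begin{enumerate}
\item[(i)] it is the union of two intersecting bundles, or
\item[(ii)] $\pi(\nu)\ge\pi_0$, and $\nu$ has a partition into at least two bundles such
that this partition, and each coarsening of it with at least two parts, satisfies
$\prod_{\text{parts }\mu}\pi(\mu)\le\pi(\nu)/D$.
\end{enumerate}
\end{definition}

A set $F_j$ has at most $\Gamma$ subsets of size at most $R$, so its bundles can be listed
in polynomial time.

\begin{figure}
\fbox{\begin{minipage}{6.3in}
\Tag$(Y,\eps)$. Set $F_j=\emptyset$ for all $j$, and repeat for at most $B$ rounds:
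\begin{enumerate}
\item Let $N_j$ be the set of maximal bundles contained in $F_j$. These are the
\emph{labels} of column $j$. Let $J_\ell=\{j:\ell\in N_j\}$.
\item Compute $n\times n$ matrices $\Sigma_0\succeq I$ and, for each label,
$\Sigma_\ell\succeq0$ as in Lemma~\ref{lem:fit}. Put
\[ Q_j=\Sigma_0+\textstyle\sum_{\ell\in N_j}\Sigma_\ell,\qquad q_j=y_j^TQ_j^{-1}y_j. \]
Column $j$ is \emph{active} if $q_j>\eps$. Put $w_j=Q_j^{-1}y_j/\sqrt{q_j}$ if $j$ is active
and $w_j=0$ otherwise.
\item If at most $\beta p$ columns are active, stop and return the labels and the matrices.
\item Consider vectors with one block $\R^n$ for each label and a \emph{root} block indexed by
$0$. For active $j$ let $z_j$ be the unit vector with blocks $\Sigma_\ell^{1/2}w_j$ for
$\ell\in N_j\cup\{0\}$, and zero elsewhere. Each nonzero block of each $z_j$, padded with
zeros and normalized, is a \emph{pivot}.
\item Give the pivots independent weights $\omega_v$, with $\omega_v^{-\alpha}$ standard
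exponential. For each active $j$, add to $F_j$ the pivot $v$ with the largest \emph{score}
$\omega_v|\ip{v,z_j}|$.
\end{enumerate}
\end{minipage}}
\caption{The main loop. Pivots that come from different columns or rounds count as
different tags, even if they are equal as vectors.}
\label{fig:alg}
\end{figure}

We often use \emph{root coordinates}, in which $\Sigma_0=I$. That is, we multiply samples,
atoms and noise by $\Sigma_0^{-1/2}$, multiply $w_j$ by $\Sigma_0^{1/2}$, and replace
$\Sigma_\ell$ by $\Sigma_0^{-1/2}\Sigma_\ell\Sigma_0^{-1/2}$. This does not lengthen the
noise. In root coordinates we put $\Pi_j=I-Q_j^{-1}$. Let $L=\log(1/\eps)$.

\begin{lemma}\label{lem:fit}
Let $\eps\le1/2$ and $\|y_j\|^2\le1/\eps$ for all $j$. For any labels, one can compute in
time $\poly(n,p,L)$ matrices $\Sigma_0,\Sigma_\ell$ such that:
\begin{itemize}
\item[\bf(F1)] $\sum_{j\in J_\ell}\ip{u,w_j}^2\le8|J_\ell|/K$ for every label $\ell$ and every
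$u$ with $u^T(\Sigma_0+\Sigma_\ell)^{-1}u\le1$;
\item[\bf(F2)] $\E_j[w_jw_j^T+\Pi_j/K]\preceq(8/k)I$ in root coordinates;
\item[\bf(F3)] $\E_j\tr\Pi_j\le4K$;
\item[\bf(F4)] $\E_j\log\det Q_j\le3kL$ in the original coordinates.
\end{itemize}
\end{lemma}

We prove this in Section~\ref{sec:background}.

\paragraph{The conditions.}
Theorems~\ref{thm:improper} and~\ref{thm:summands} rest on four properties of $X$. The first
three concern only the supports.

\begin{itemize}
\item[\bf(P0)] Every $S_j$ has size at most $s$, and every atom lies in between $\theta p/2$ and
$2\theta p$ supports.
\item[\bf(P1)] Let $C_{ii'}$ be the fraction of supports containing both $i$ and $i'$ for $i\ne i'$,
and let $C_{ii}=0$. Then $\|C-\theta^2\mathbf1\mathbf1^T\|\le D^{-20}/m$.
\item[\bf(P2)] Take any family of nonempty subsets of $[m]$ of total size at most $mD$, and any list
of at most $mD$ tuples $(Z_1,\dots,Z_g)$, $g\le R$, of sets from the family. The fraction of supports
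that contain distinct $i_1\in Z_1,\dots,i_g\in Z_g$ for some listed tuple is at most
$1/D+\sum_{\text{tuples}}\prod_a\theta|Z_a|$.
\end{itemize}

For a set $N$ indexing positive semidefinite matrices, write $\Sigma_N=\sum_{\ell\in N}\Sigma_\ell$ and
\begin{equation}\label{eq:norm}
\|v\|_N^2=v^T(I+\Sigma_N)^{-1}v
=\min\Big\{\|e\|^2+\sum_{\ell\in N}\|g_\ell\|^2:\ v=e+\sum_{\ell\in N}\Sigma_\ell^{1/2}g_\ell\Big\}.
\end{equation}
This norm decreases as $N$ grows.

\begin{itemize}
\item[\bf(P3)] Take any vectors $a_1,\dots,a_m$ in any dimension, and any family of at most $mD$
positive semidefinite matrices, each with at most $d$ eigenvalues above $1$. Then all but a $2/D$
fraction of the columns satisfy, for every subfamily $N$ of size at most $\sqrt D$,
\[ \max_{i\in S_j}\|a_i\|_N\le\Xi\,\Big\|\sum_ix_{ij}a_i\Big\|_N. \]
\end{itemize}

We use the following standard fact. The bound on the VC dimension is from \cite{GJ95}, and uniform
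convergence is in \cite[Section 8.3]{Ver18}.

\begin{fact}\label{fact:vc}
Suppose a class of events has $a$ real parameters, and membership is a Boolean combination of $b$
polynomial inequalities of degree at most $g$. Then its VC dimension is $V=O(a\log(2bg))$. For $p$
independent samples, the expected supremum over the class of the difference between frequency and
probability is $O(\sqrt{V/p})$.
\end{fact}

\begin{lemma}\label{lem:conditions}
Conditions {\bf(P0)}--{\bf(P2)} hold with probability $1-o(1)$. In the continuous model so does
{\bf(P3)}.
\end{lemma}

\begin{proof}
{\bf(P0)} follows from the Chernoff bound.

For {\bf(P1)}, let $\chi_j$ be the indicator vector of $S_j$. Then $C$ is the average of the matrices
$\chi_j\chi_j^T-\mathrm{diag}(\chi_j)$, whose mean is $\theta^2(\mathbf1\mathbf1^T-I)$. Replace such a
matrix by zero if $|S_j|>s$, which changes the mean by $e^{-\Omega(\sigma)}$. It then has norm at most
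$s$, and its square is at most $2s\chi_j\chi_j^T+2\,\mathrm{diag}(\chi_j)$, whose mean has norm
$\Os(1/m)$. By the matrix Bernstein inequality the deviation is
$\Os((mp)^{-1/2})=\Os(D^{-50}/m)$. Also $\theta^2=o(D^{-20}/m)$.

In {\bf(P2)} there are $\exp(O(mD\log m))$ events, and each has probability at most
$\sum\prod\theta|Z_a|$. By Hoeffding's inequality its frequency exceeds this by $1/D$ with probability at
most $\exp(-2p/D^2)$. Since $p\ge mD^{100}$, a union bound applies.

For {\bf(P3)}, assume {\bf(P0)}. We first reduce the dimension. Deleting all eigenvalues that are at most $1$
changes each norm $\|\cdot\|_N$ by a factor of at most $(1+\sqrt D)^{1/2}$. Now for each $j$ and $N$, the
atoms of $S_j$ and the ranges of the matrices in $N$ span a subspace of dimension at most $D^{11}$. There are at
most $e^{D/2}$ pairs $(j,N)$. Hence some linear map $G$ into dimension $D^{12}$, for instance a typical gaussian
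one, preserves lengths within a factor $2$ on all these subspaces. By \eqref{eq:norm}, passing to $Ga_i$ and
$G\Sigma_\ell G^T$ changes the relevant norms by a factor of at most $2$. So it suffices to prove {\bf(P3)} in
dimension $D^{12}$ with $\Xi/D$ in place of $\Xi$.

Fix the vectors and matrices, a subfamily $N$, an atom $i$ in the support of a random column $x$, and the other
entries of $x$. The values of $x_i$ with $\|\sum x_{i'}a_{i'}\|_N<(D/\Xi)\|a_i\|_N$ lie in an interval of length
$2D/\Xi$. The density is bounded, so by a union bound a random column fails with probability at most $1/D$.
Failure is described by at most $e^D$ polynomial inequalities of degree $O(D^{12})$ in $O(mD^{25})$ parameters.
By Fact~\ref{fact:vc}, with probability $1-o(1)$ all frequencies are within $1/D$ of the probabilities.
\end{proof}

The following is our main technical result. It is proved in Section~\ref{sec:main}.

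\begin{theorem}\label{thm:main}
Assume {\bf(P0)}--{\bf(P2)}. Let $\eps\le1/2$, and let $\|y_j\|^2\le1/\eps$ and
$\|e_j\|\le\delta\sqrt\eps$ for all $j$. With probability $1-o(1)$, \Tag{} stops in step 3, and at that time
the following holds. Each atom has at most $\Gamma$ \emph{types}. Each type $t$ has a set $N(t)$ of at most $h$
labels, all with $\pi(\ell)\ge\pi_0$. All but $\beta p/2$ columns are \emph{good}. A good column $j$ assigns a
type to each of its atoms, and $N_j$ is the disjoint union of the sets $N(t)$ over these types.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:improper}]
If $\rho\ge\delta/2$ then $m^\gamma\rho^{1-\gamma}\ge1$ and we can take $x_j'=0$. Otherwise run \Tag{} with
$\eps=(\rho/\delta)^2$. Call an eigenvector \emph{long} if its eigenvalue exceeds $\eps^{-\gamma}$, and put
$k'=3k/(\gamma\beta)$. Consider $\Sigma_0$ and the $\Sigma_\ell$ with $\pi(\ell)\ge\pi_0$. For each of these
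matrices with at most $k'$ long eigenvectors in an eigenbasis, put them into $A'$. This gives at most
$(1+\Gamma/\pi_0)k'=\Os(mk)\le m^{1+\gamma/2}$ columns.

By {\bf(F4)} and Markov's inequality, all but $3\beta p$ columns are good, are inactive, and satisfy
$\log\det Q_j\le3kL/\beta$. Fix such a column. Since $Q_j\succeq I$, it has at most $k'$ long eigenvectors,
and hence so does each $\Sigma_\ell\preceq Q_j$. With $g=Q_j^{-1}y_j$ we have
\[ y_j=\sum_{\ell\in N_j\cup\{0\}}\Sigma_\ell g,\qquad g^T\Sigma_\ell g\le q_j\le\eps. \]
So $\Sigma_\ell g$ is within $\eps^{(1-\gamma)/2}$ of the span of the long eigenvectors of $\Sigma_\ell$. Summing
over $\ell$ gives a representation with $\Os(k)\le m^\gamma$ terms and error
$\Os(D^2\rho^{1-\gamma})\le m^\gamma\rho^{1-\gamma}$.
\end{proof}

\section{Ellipsoid and max-stability background}\label{sec:background}

\subsection{Fitting ellipsoids}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
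We do local search on
\[ \Phi=\E_j\log(q_j+\eps)+\frac1K\,\E_j\log\frac{\det Q_j}{\det\Sigma_0}+\frac1k\log\det\Sigma_0, \]
starting from $\Sigma_0=I$ and $\Sigma_\ell=0$. Initially $\Phi\le\log(2/\eps)$. The first term is always at
least $\log\eps$ and the other two are nonnegative. So as long as $\Phi$ decreases, the last two terms sum to at
most $3L$, which gives {\bf(F4)}.

Suppose we add $uu^T$ to $Q_j$, where $\lambda_j=u^TQ_j^{-1}u\le1$. This multiplies $\det Q_j$ by $1+\lambda_j$
and lowers $q_j$ by $\ip{u,Q_j^{-1}y_j}^2/(1+\lambda_j)$. Hence it lowers $\log(q_j+\eps)$ by at least
$\ip{u,w_j}^2/4$.

If $u$ violates {\bf(F1)}, add $uu^T$ to $\Sigma_\ell$. Then $\Phi$ drops by at least
$\frac{|J_\ell|}p(\frac2K-\frac1K)\ge\frac1{pK}$.

If {\bf(F2)} fails, there is $u$ with $u^T\Sigma_0^{-1}u=1$ and $\E_j[\ip{u,w_j}^2+(1-\lambda_j)/K]>8/k$. Add
$uu^T$ to $\Sigma_0$. The ratio in the second term is multiplied by $(1+\lambda_j)/2\le e^{-(1-\lambda_j)/2}$.
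So $\Phi$ drops by at least $2/k-1/k$.

If {\bf(F3)} fails, halve every $\Sigma_\ell$ with $\ell\ne0$. Each $q_j$ at most doubles, and $\log\det Q_j$
drops by at least $\frac12\tr\Pi_j$. So $\Phi$ drops by at least $2-\log2\ge1$.

Violations are found by eigenvector computations, and there are at most $3L(pK+k)$ moves.
\end{proof}

\subsection{Spread subspaces}

Any family of subspaces can be spread out by shrinking a few directions. We use this only in the analysis.

\begin{lemma}\label{lem:forster}
Let $V_1,\dots,V_M\subseteq\R^n$ have dimension at most $d$, and let $\eta>0$. There are a matrix
$0\preceq T\preceq I$ with $\tr(I-T)\le2d/\eta$, and subspaces $V'_t\supseteq TV_t$ of dimension at most $d$,
such that $\frac1M\sum_tP_{V'_t}\preceq\eta I$.
\end{lemma}

\begin{proof}
For $\Lambda>0$, minimize
\[ \frac1M\sum_t\log\frac{\det(G+\Lambda P_{V_t})}{\det G}+\frac\eta2\log\det G \]
over $G\succeq I$. The first term is nonnegative and the second is coercive, so a minimizer exists. Put
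$T=G^{-1/2}$ and $\bar\Pi=\frac1M\sum_t[I-(I+\Lambda TP_{V_t}T)^{-1}]$. The gradient is
$T(\frac\eta2I-\bar\Pi)T$. At the minimizer it is positive semidefinite and orthogonal to $G-I$. Therefore
\[ \bar\Pi\preceq\tfrac\eta2I,\qquad \tfrac\eta2\tr(I-T^2)=\tr\bar\Pi(I-T^2)\le d. \]
Let $V'_t$ be spanned by the eigenvectors of $\Lambda TP_{V_t}T$ with eigenvalue at least $1$. Then
$\frac1M\sum P_{V'_t}\preceq2\bar\Pi$ and $\|P^\perp_{V'_t}TP_{V_t}\|\le\Lambda^{-1/2}$. Let $\Lambda\to\infty$
along a sequence on which $T$ and all the $P_{V'_t}$ converge.
\end{proof}

Call two subspaces \emph{almost orthogonal} if $\|P_VP_{V'}\|\le\delta$. If at most $s$ vectors $r_t$ lie in
pairwise almost orthogonal subspaces, then
\begin{equation}\label{eq:orth}
\Big\|\sum_tr_t\Big\|^2\ge(1-s\delta)\sum_t\|r_t\|^2.
\end{equation}

\begin{lemma}\label{lem:spread}
Assume {\bf(P1)}. Let each atom have at most $\Gamma$ types, and each type $t$ two subspaces $V_t,V'_t$ of
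dimension at most $d$. Suppose $\sum_tP_{V'_t}\preceq\Os(mD^{-20})I$. Then for all but an $\Os(1/D)$ fraction of the
columns $j$, the subspaces $V_t$ and $V'_{t'}$ are almost orthogonal whenever $t,t'$ are types of distinct atoms of
$S_j$.
\end{lemma}

\begin{proof}
Let $M_i$ and $M'_i$ be the sums of $P_{V_t}$ and of $P_{V'_t}$ over the types of atom $i$. Their traces and
squared Frobenius norms are $\Os(d)$. By {\bf(P1)},
\[ \E_j\sum_{i\ne i'\in S_j}\ip{M_i,M'_{i'}}
\le\theta^2\Big\langle\sum_iM_i,\sum_iM'_i\Big\rangle+\frac{D^{-20}}m\,\Os(md)=\Os(D^{-10}). \]
Since $\|P_VP_{V'}\|^2\le\ip{P_V,P_{V'}}$ and $\delta^2=D^{-4}$, Markov's inequality finishes the proof.
\end{proof}

\subsection{Exponential weights}

\begin{lemma}\label{lem:max}
Fix numbers $b_v\ge0$, not all zero, and $\Lambda\ge1$. The expected number of $v$ with
$\omega_vb_v\ge\Lambda^{-1}\max_u\omega_ub_u$ is at most $\Lambda^\alpha$.
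\end{lemma}

\begin{proof}
The variables $(\omega_vb_v)^{-\alpha}$ are independent exponentials with rates $b_v^\alpha$. So $v$ qualifies with
probability $\Lambda^\alpha b_v^\alpha/(\Lambda^\alpha b_v^\alpha+\sum_{u\ne v}b_u^\alpha)$. This is at most
$\Lambda^\alpha b_v^\alpha/\sum_ub_u^\alpha$.
\end{proof}

Over all rounds there are at most $m^{2/\gamma}$ pivots, and $D^{-\alpha}=m^{-3/\gamma}$. So with probability
$1-o(1)$ all weights lie in $[1/\sigma,D]$. We use these bounds from now on.

\section{Proof of the termination bound}\label{sec:main}

In this section we prove Theorem~\ref{thm:main}.

\subsection{An atom cannot collect many tags}

A tag is a \emph{root tag} if its pivot lies in the root block. If the pivot lies in the block of a label $\ell$,
the tag is a \emph{split} of $\ell$. Write $\phi(z)=\max_v\omega_v|\ip{v,z}|$, the maximum being over the pivots of
the current round. The largest block of $z_j$ is itself a pivot, so for every active column
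\begin{equation}\label{eq:phi}
\phi(z_j)\ge\sigma^{-1}(\Gamma+1)^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:rare}
If $f$ is a split of $\ell$, then $\pi(\ell\cup\{f\})=\pi(\{f\})\le\pi(\ell)/D$. If $f$ is a root tag and $\nu$ is a
bundle of tags from earlier rounds, then $\pi(\nu\cup\{f\})\le\pi(\nu)/D$. Every tag has $\pi(\{f\})\le D^{-2}$.
\end{lemma}

\begin{proof}
By \eqref{eq:phi}, a column that receives $f$ has $\ip{f,z_j}^2\ge1/\Os(D^2)$. Let $\ell$ be a label of that round,
and let $f$ lie in block $\ell$ or in the root block. Apply {\bf(F1)} to $u=\Sigma_\ell^{1/2}f$ or to
$u=\Sigma_0^{1/2}f$, respectively. It shows that at most $\Os(D^{-3})|J_\ell|$ columns of $J_\ell$ receive $f$.

A split of $\ell$ goes only to columns of $J_\ell$, which gives the first claim. For the second, the sets $J_\ell$
with $\ell\supseteq\nu$ cover exactly the columns with $\nu\subseteq F_j$, each at most $\Gamma$ times. For the third,
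{\bf(F2)} gives $\pi(\{f\})=\Os(D^2/k)$ for root tags, and splits follow by induction on the round.
\end{proof}

\begin{lemma}\label{lem:few}
If $|F|\le R$ and $\pi(F)\ge\pi_0$, then the maximal bundles in $F$ partition $F$ into at most $h$ parts.
\end{lemma}

\begin{proof}
Let $F\ne\emptyset$. The maximal bundles $\ell_1,\dots,\ell_g$ partition $F$ by rule (i). Among this partition and
its coarsenings, choose one that maximizes $\prod_\mu D\pi(\mu)$. Suppose a part $\nu$ consists of several
$\ell_a$. By optimality, each way of grouping them into $g'\ge2$ parts $\mu$ has
$D^{g'}\prod\pi(\mu)\le D\pi(\nu)$. Then $\nu$ is a bundle by rule (ii), contradicting maximality. So the finest
partition is optimal. Comparing it with the one-part partition and using Lemma~\ref{lem:rare},
\[ D^{-g}\ge\prod_aD\pi(\ell_a)\ge D\pi(F)\ge D^{-h}.\qedhere \]
\end{proof}

A sequence $f_1,\dots,f_u$ of tags from increasing rounds is a \emph{history} if each $f_a$ is either a root tag or
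a split of a maximal bundle in $\{f_1,\dots,f_{a-1}\}$.

\begin{lemma}\label{lem:history}
No history $F$ with $\pi(F)\ge\pi_0$ has length $R$.
\end{lemma}

\begin{proof}
Suppose $|F|\le R$. Define the \emph{level} of $\nu\subseteq F$ as $\log_D(1/\pi(\nu))$. It lies in $[0,h]$ and is
monotone under inclusion. Lemma~\ref{lem:few} applies to every prefix of $F$.

First, there are at most $h^2$ consecutive splits. If $f$ is a split of $\ell$, then $\ell\cup\{f\}$ is a bundle by
rule (ii), because $\pi(\ell)\pi(\{f\})\le\pi(\ell\cup\{f\})/D$. Its level exceeds that of $\ell$ by at least $1$.
Thus during a run of splits, every maximal bundle contains one of the at most $h$ maximal bundles present at the
start of the run. For each of those, follow the level of the maximal bundle containing it. Each split raises one of
these levels by at least $1$.

Second, we claim that among any $(h+1)^g$ successive root tags, one belongs to a bundle of level at least $g$ inside
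the prefix that ends with the last of them. This is clear for $g=0$. For the inductive step take $h+1$ successive
groups of $(h+1)^g$ root tags. They give bundles $\nu_1,\dots,\nu_{h+1}$ of level at least $g$. Two of them,
$\nu_a$ and $\nu_b$ with $a<b$, lie in the same maximal bundle of the whole prefix. Now $\nu_b$ contains a root tag $f$
of group $b$, and $f$ is later than all of $\nu_a$. By Lemma~\ref{lem:rare}, $\nu_a\cup\{f\}$ has level at least $g+1$,
and so does the maximal bundle containing it.

Hence $F$ has fewer than $(h+1)^{h+1}$ root tags. It begins with a root tag, so $|F|<(h^2+1)(h+1)^{h+1}=R$.
\end{proof}

\subsection{Every label belongs to one atom}\label{sec:types}

A \emph{type} of atom $i$ is a pair $t=(i,\mathcal B)$, where $\mathcal B$ is a set of at most $R$ rounds. We write
$a_t=a_i$. The analysis maintains a set of good columns, initially all of them, from which columns are
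\emph{discarded} as the algorithm runs. The following invariant holds at the start of each round.

\begin{quote}
Each good column $j$ assigns a type to each $i\in S_j$. Each type $t=(i,\mathcal B)$ in use has a history $F(t)$, with
one tag from each round in $\mathcal B$, which does not depend on $j$. The set $F_j$ is the disjoint union of the
$F(t)$ over the types of column $j$.
\end{quote}

Initially all types are $(i,\emptyset)$. A round begins with two discards.

First, discard every column that has a type used by fewer than $\pi_0p$ good columns. This is at most a fraction
$\Gamma m\pi_0=\beta/(10B)$. The remaining types have $\pi(F(t))\ge\pi_0$. So $|F(t)|<R$ by Lemma~\ref{lem:history},
and the set $N(t)$ of maximal bundles in $F(t)$ has size at most $h$.

Second, for a nonempty set $\mu$ of tags, let $Z(\mu)$ be the set of atoms that have a remaining type with
$\mu\subseteq F(t)$. Each such atom accounts for at least $\pi_0p$ columns containing $\mu$, and different atoms
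account for different columns. So $|Z(\mu)|\le\pi(\mu)/\pi_0$, that is, $\theta|Z(\mu)|=\Os(\pi(\mu))$. Consider all
partitions $\mu_1,\dots,\mu_g$, $g\ge2$, of sets $\nu$ of tags such that
\[ |\nu|\le R,\qquad\pi(\nu)\ge\pi_0,\qquad\prod_a\pi(\mu_a)\le\pi(\nu)/D. \]
Discard every column that contains distinct atoms from $Z(\mu_1),\dots,Z(\mu_g)$ for one of them. Since
$\sum_{|\nu|\le R}\pi(\nu)\le\Gamma$, there are $\Os(m)$ such partitions. The sets $Z(\mu)$ have total size at most
$2^R\Gamma m$. By {\bf(P2)} the discarded fraction is at most $1/D+\sum_\nu\Os(\pi(\nu)/D)=\Os(1/D)$.

In a column that is still good, every bundle in $F_j$ lies inside a single $F(t)$. This follows by induction on
Definition~\ref{def:bundle}. Rule (i) preserves the property. If rule (ii) joined bundles from several types, grouping
them by type would give one of the partitions just excluded. Hence $N_j$ is the disjoint union of the $N(t)$.

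\subsection{Residuals decouple}

We work in root coordinates. For a type $t$ let $\Sigma_t=\Sigma_{N(t)}$, let $U_t$ be the span of its eigenvectors with
eigenvalue above $\delta^2$, and let $V_t=U_t+\spn(a_t)$. If a good column $j$ has type $t$, then
$Q_j\succeq I+\Sigma_t$, and so
\begin{equation}\label{eq:U}
P_{U_t}\preceq2\delta^{-2}\big(I-(I+\Sigma_t)^{-1}\big)\preceq2\delta^{-2}\,\Pi_j.
\end{equation}
Discard the columns with $\tr\Pi_j>DK/4$. By {\bf(F3)} they are at most a $16/D$ fraction. All types still in use have
$\dim V_t\le d$.

\begin{lemma}\label{lem:decouple}
There are subspaces $V'_t$ of dimension at most $d$ with $\sum_tP_{V'_t}\preceq\Os(mD^{-20})I$, and vectors $\zeta_t$,
with the following properties. They do not depend on the weights of the current round. The vector $\zeta_t$ is
supported on the blocks $N(t)\cup\{0\}$, and its root block lies in $V'_t$. After discarding an $\Os(1/D)$ fraction of
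the columns, every active good column satisfies
\[ \Big\|z_j-\sum_t\xi_t\zeta_t\Big\|=\Os(\delta),\qquad\|\xi_t\zeta_t\|\le4, \]
where $t$ ranges over its types and $\xi_t=x_{ij}/\sqrt{q_j}$ for the atom $i$ of $t$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:forster} to the $V_t$ with $\eta=D^{-20}$. We get subspaces $V'_t$ and a matrix $T$ with
$\tr(I-T)\le2D^{30}$. By {\bf(F2)},
\[ \E_j\|(I-T)w_j\|^2=O(D^{-15}),\qquad\E_j\,2\delta^{-2}\tr\big((I-T)\Pi_j\big)=O(D^{-6}). \]
Use Markov's inequality, \eqref{eq:U} and Lemma~\ref{lem:spread}. After the permitted discards, in every good column the
$V'_t$ are pairwise almost orthogonal, and
\begin{equation}\label{eq:T}
\|(I-T)w_j\|\le\delta,\qquad\|(I-T)P_{U_t}\|\le\delta.
\end{equation}

Let $G_t=\Sigma_t^{1/2}P_{U_t}$, a symmetric matrix with range $U_t$. Let $g_t^*$ minimize
$\|T(a_t-G_tg)\|^2+\|g\|^2$, and put $r_t^*=T(a_t-G_tg_t^*)\in V'_t$. Stationarity gives $g_t^*=G_tTr^*_t$. The blocks of
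$z_j$ indexed by $N(t)$ are a linear function of $w_j$ with squared norm $w_j^T\Sigma_tw_j$. So they equal
$\Psi_t\Sigma_t^{1/2}w_j$ for a partial isometry $\Psi_t$ that depends only on $t$. Let $\zeta_t$ have root block $r^*_t$
and blocks $\Psi_tg^*_t$ on $N(t)$.

Fix an active good column and write $w=w_j$. Put $g_t=G_tw$ and $r_t=T(\xi_ta_t-G_tg_t)\in V'_t$. Since $w^TQ_jw=1$, we have
$\|w\|,\|g_t\|\le1$. The equation $Q_jw=y_j/\sqrt{q_j}$ reads
\[ w+\sum_t\Sigma_tw=\sum_t\xi_ta_t+e_j/\sqrt{q_j}. \]
The noise term has norm at most $\delta$, and $\|\Sigma_tw-G_tg_t\|\le\delta^2$. Applying $T$ and \eqref{eq:T} gives
$\|w-\sum_tr_t\|=\Os(\delta)$. By \eqref{eq:orth}, $\|r_t\|\le2$. By almost orthogonality,
\begin{equation}\label{eq:proj}
|\ip{v,r_t-w}|=\Os(\delta)\|v\|\qquad\text{for all }v\in V'_t.
\end{equation}

Let $\Delta=\xi_tg^*_t-g_t$ and $u=G_t\Delta\in U_t$, so that $r_t-\xi_tr^*_t=Tu$. Then
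\[ \|\Delta\|^2=\ip{Tu,\xi_tr^*_t}-\ip{u,w}=\ip{Tu,r_t-w}+\ip{Tu-u,w}-\|Tu\|^2. \]
By \eqref{eq:T}, $\|Tu-u\|\le2\delta\|Tu\|$. With \eqref{eq:proj} this gives
$\|\Delta\|^2+\|Tu\|^2=\Os(\delta)\|Tu\|$. Hence $\|Tu\|$ and $\|\Delta\|$ are both $\Os(\delta)$.

The root block of $z_j$ is $w$, which is within $\Os(\delta)$ of $\sum_t\xi_tr^*_t$. Its blocks on $N(t)$ are within $\delta$
of $\Psi_tg_t$, and so within $\Os(\delta)$ of $\xi_t\Psi_tg^*_t$. Finally,
$\|\xi_t\zeta_t\|\le\|r_t\|+\|g_t\|+\Os(\delta)\le4$.
\end{proof}

\subsection{Every new tag belongs to one atom}

For a type with $\phi(\zeta_t)>0$, let $v_t$ be the pivot that attains $\phi(\zeta_t)$.

\begin{lemma}\label{lem:winner}
After discarding an expected $\Os(D^{-1/2})$ fraction of the columns, every active good column receives the tag $v_t$ for
one of its types $t$.
\end{lemma}

\begin{proof}
Let $\mathcal L_t$ be the set of pivots with $\omega_v|\ip{v,\zeta_t}|>\phi(\zeta_t)/(2s)$. We make three discards.

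By Lemma~\ref{lem:max}, $\mathcal L_t$ has expected size at most $(2s)^\alpha=\Os(1)$. Discard the columns that have a type
with $|\mathcal L_t|>D$.

Next apply Lemma~\ref{lem:spread} to the spans of the root pivots in $\mathcal L_t$ and to the $V'_t$, and discard its
exceptions. The other pivots in $\mathcal L_t$ lie in blocks of $N(t)$, on which $\zeta_{t'}$ vanishes for any other type $t'$
of the column. So for distinct types $t,t'$ of an active good column,
\begin{equation}\label{eq:cross}
|\ip{v,\xi_{t'}\zeta_{t'}}|\le4\delta\qquad\text{for all }v\in\mathcal L_t.
\end{equation}

Finally discard the active columns in which two pivots have score at least $\phi(z_j)/(1+D^{-1/2})$. By
Lemma~\ref{lem:max}, this happens to a given column with probability at most $(1+D^{-1/2})^\alpha-1=O(D^{-1/2})$.

Fix an active good column, and let its type $t$ attain $\psi=\max_t|\xi_t|\phi(\zeta_t)$. Recall that the weights are at most
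$D$ and that $D\delta=1/D$. By Lemma~\ref{lem:decouple}, a pivot in none of the column's sets $\mathcal L_{t'}$ has score at
most $\psi/2+\Os(1/D)$. By \eqref{eq:cross}, a pivot in one of them has score at most $\psi+\Os(1/D)$. Thus
$\phi(z_j)\le\psi+\Os(1/D)$, and $\psi>0$ by \eqref{eq:phi}. Again by \eqref{eq:cross} and \eqref{eq:phi}, the score of $v_t$ is
at least
\[ \psi-\Os(1/D)\ge(1-\Os(1/D))\,\phi(z_j). \]
By the third discard, $v_t$ is the winner.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose a good column receives $v_t$ in round $b$, where $t=(i,\mathcal B)$. Change the type of $i$ in this column to
$(i,\mathcal B\cup\{b\})$, with tags $F(t)\cup\{v_t\}$. These tags do not depend on the column. They form a history, because
$\ip{v_t,\zeta_t}\ne0$ forces $v_t$ to be a root tag or a split of a label in $N(t)$. There are at most $R$ of them, because
$|F(t)|<R$. So the invariant of Section~\ref{sec:types} is preserved.

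Over all rounds, the first discard of Section~\ref{sec:types} removes at most $\beta p/10$ columns. All other discards remove
$\Os(D^{-1/2})p$ columns in expectation. So with probability $1-o(1)$, at most $\beta p/2$ columns are ever discarded. Then in
every round in which the algorithm does not stop, at least $\beta p/2$ tags go to columns that are never discarded. Each such
column holds at most $sR$ tags. So there are at most $2sR/\beta<B$ such rounds. The structure claimed for the last round was
established in Section~\ref{sec:types}.
\end{proof}

\section{Recovering summands and atoms}

\subsection{Summands modulo a subspace}

After \Tag{} stops, it remains to find out which labels of a column belong to the same atom.

\begin{proof}[Proof of Theorem~\ref{thm:summands}]
Run \Tag{} with $\eps=(\rho e^{-20D^2})^4$. Let $H$ be spanned by the eigenvectors of the final $\Sigma_0$ with eigenvalue above
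$\eps^{-1/2}$. By {\bf(F4)}, $\dim H\le6k\le m^\gamma$. Pass to root coordinates, and use the norms \eqref{eq:norm} in the
following steps.

\begin{enumerate}
\item Let $\tau=\sqrt\eps\,\Xi^{20u}$, with $u$ uniform in $\{1,\dots,D\}$.
\item For each inactive column we have $\|y_j\|_{N_j}\le\sqrt\eps$. Delete labels one at a time to reach a minimal
$M_j\subseteq N_j$ with $\|y_j\|_{M_j}\le\tau$. For $\nu\subseteq M_j$ with $|\nu|\le h$, put
$y_{j\nu}=\Sigma_\nu(I+\Sigma_{M_j})^{-1}y_j$.
\item Choose $\sigma/\pi_0$ columns at random. Their vectors $y_{j\nu}$ are the \emph{references}. There are $\Os(m)$ of them.
\item Call a nonempty $\nu\subseteq M_j$ with $|\nu|\le h$ \emph{recognized} if $\|y_{j\nu}-\lambda v\|\le\tau$ for some reference $v$
and some $|\lambda|\le m^2$. The list of column $j$ consists of the $y_{j\nu}$ for the maximal recognized sets $\nu$.
\end{enumerate}

An error of $\tau$ in root coordinates becomes, in the original coordinates and after applying $P_H^\perp$, an error of at most
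$\eps^{-1/4}\tau\le\rho$. So it suffices to show that the list of almost every column gives its summands to within $\tau$.

\medskip\noindent\emph{Localization.}
We continue to discard columns. Discard the active ones, those with $\tr\Pi_j>DK/4$, and those with a nonzero value whose
magnitude is outside $[1/m,m]$. Then discard those with a type used by fewer than $\pi_0p$ good columns. For the remaining types,
\eqref{eq:U} and {\bf(F2)} give
\[ \pi_0\sum_tP_{U_t}\preceq2\delta^{-2}s\,\E_j\Pi_j\preceq\Os(D^{-36})I. \]
By Lemma~\ref{lem:spread} we may assume that $V_t$ and $U_{t'}$ are almost orthogonal for distinct types of each good column.
We claim that then, for each type $t$ of a good column $j$ and every $N\subseteq N_j$,
\begin{equation}\label{eq:local}
\|a_t\|_{N\cap N(t)}=\Os(1)\,\|a_t\|_N.
\end{equation}
Take the optimal decomposition of $a_t$ in \eqref{eq:norm} and group its terms by type, so that $a_t=e+\sum_{t'}u_{t'}$. Each
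$u_{t'}$ is within $\delta\|a_t\|_N$ of $U_{t'}$. The vectors $a_t-u_t$ and $-u_{t'}$, $t'\ne t$, sum to $e$, and they are that close to
pairwise almost orthogonal subspaces. By \eqref{eq:orth}, $\|a_t-u_t\|=\Os(1)\|a_t\|_N$, which proves \eqref{eq:local}.

\medskip\noindent\emph{A gap.}
Apply {\bf(P3)} to the atoms in root coordinates and to the labels of the remaining types, and discard its exceptions. A good
column determines at most $s2^h$ numbers $\|a_t\|_\mu$ with $\mu\subseteq N(t)$. Discard it if one of them lies in
$[\tau\Xi^{-9},\tau\Xi^9]$. These intervals are disjoint for different $u$, so the expected loss is a fraction $\Os(1/D)$. For a good
column and $N\subseteq N_j$ there are now two cases.
\begin{itemize}
\item[(a)] All its types have $\|a_t\|_{N\cap N(t)}\le\tau\Xi^{-9}$. Then $\|y_j\|_N\le\tau\Xi^{-8}$ by the triangle inequality.
\item[(b)] Some type has $\|a_t\|_{N\cap N(t)}\ge\tau\Xi^9$. Then $\|y_j\|_N\ge\tau\Xi^7$ by \eqref{eq:local} and {\bf(P3)}.
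\end{itemize}

Fix a good column. Write $M=M_j$, $M(t)=M\cap N(t)$ and $g=(I+\Sigma_M)^{-1}y_j$, and let $x_t$ be the value of the atom of $t$. The
set $M$ is in case (a), so $\|g\|^2+g^T\Sigma_Mg\le\tau^2\Xi^{-16}$. The vectors $x_ta_t-y_{jM(t)}$ sum to $g$, and each is within
$2\tau\Xi^{-8}$ of its subspace $U_t$. By \eqref{eq:orth},
\begin{equation}\label{eq:parts}
\|x_ta_t-y_{jM(t)}\|\le\tau\Xi^{-7}.
\end{equation}
It remains to show that the maximal recognized sets are exactly the nonempty $M(t)$. The types with $M(t)=\emptyset$ correspond to
the padding.

\medskip\noindent\emph{Each nonempty $M(t)$ is recognized.}
The columns discarded so far do not depend on step 3. So with probability $1-me^{-\sigma}$, every atom lying in at least $\pi_0p$
good columns lies in a good column chosen in that step. Discard the columns containing any other atom. By \eqref{eq:parts}, applied
to both columns, $M(t)$ is recognized with $\lambda$ equal to the ratio of the two values.

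\medskip\noindent\emph{No recognized set meets two of the $M(t)$.}
Add to the family of matrices one matrix $\Sigma_v=(m^2/\tau)^2vv^T$ for each reference $v$. Apply {\bf(P3)} again and discard its
exceptions. Suppose that in a good column, $\nu$ is recognized through $v$ and meets both $M(t)$ and $M(t')$. Let
$N=(M\setminus\nu)\cup\{v\}$. From $y_j=g+\Sigma_{M\setminus\nu}g+y_{j\nu}$ we get $\|y_j\|_N\le4\tau$. By {\bf(P3)} and
\eqref{eq:norm}, there are reals $\lambda_t,\lambda_{t'}$ with
\[ \|a_t-\lambda_tv\|_{M\setminus\nu}\le4\tau\Xi,\qquad\|a_{t'}-\lambda_{t'}v\|_{M\setminus\nu}\le4\tau\Xi. \]
Say $|\lambda_t|\le|\lambda_{t'}|$. Eliminating $v$ gives $\|a_t-\lambda a_{t'}\|_{M\setminus\nu}\le8\tau\Xi$ for some $|\lambda|\le1$.
Choose $\ell\in\nu\cap M(t)$. Every type $t''\ne t$ of the column has $\|a_{t''}\|_{M\setminus\{\ell\}}\le\tau$, because
$M(t'')\subseteq M\setminus\{\ell\}$. Hence $\|a_t\|_{M\setminus\{\ell\}}\le9\tau\Xi$, and
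\[ \|y_j\|_{M\setminus\{\ell\}}\le9sm\tau\Xi<\tau\Xi^7. \]
So $M\setminus\{\ell\}$ is in case (a), which contradicts the minimality of $M$.

With probability $1-o(1)$ the discards total at most $3\beta p\le m^{-10c}p$ columns.
\end{proof}

\subsection{Removing the subspace}

We need the stochastic process bound of \cite[Section 4]{BN16}, combined with \cite[Lemma 16]{SWW12}.

\begin{fact}\label{fact:l1}
Let $X$ be an $m\times p$ Bernoulli-subgaussian matrix with a fixed symmetric nonzero value distribution, $\theta m\ge2$, and
$p/(m\log m)$ larger than a suitable constant. With probability $1-o(1)$, every $v\in\R^m$ satisfies
$\|X^Tv\|_1\ge\Omega(p\sqrt{\theta/m})\,\|v\|_1$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:atoms}]
Let $\eta=\rho/(\kappa np)$ and apply Theorem~\ref{thm:summands} with accuracy $\eta^{10}$. Project all lists onto $H^\perp$, drop zero
vectors, and empty the lists longer than $s$. Call a column \emph{regular} if it satisfies the conclusion of that theorem, contains none
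of the atoms deleted in the definition of separation, and has all its nonzero values at least $1/m$ in magnitude. With probability
$1-o(1)$, at most $2\sigma^{-10}p$ columns are irregular, all values are at most $\log m$ in magnitude, and nine tenths of the values of
each atom have magnitude $\Theta(1)$.

\medskip\noindent\emph{Estimating $X$.}
We measure distances between directions as distances between unit vectors up to sign. In a regular column, the list vector of atom $i$
has direction within $\eta^9$ of that of $P_H^\perp a_i$. Different undeleted atoms have projected directions at least $1/\kappa$ apart.

Choose a radius uniformly in $[\eta,2\eta]$. Scan all list vectors, and make a direction a \emph{center} if no earlier center is within the
radius. Assign each list vector to the first center within the radius. With probability $1-o(1)$, no distance between a list direction and
a projected atom direction is within $\eta^9$ of the radius. Then the vectors of atom $i$ in regular columns all go to the same center
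$o(i)$, and different atoms get different centers.

Let $\hat X_{oj}$ be the sum of the inner products of the unit vector $o$ with the vectors of list $j$ assigned to it. Put
$\lambda_i=\ip{a_i,o(i)}$, so that $|\lambda_i|\ge1/(2\kappa)$. In a regular column,
\begin{equation}\label{eq:xhat}
|\hat X_{o(i)j}-\lambda_ix_{ij}|\le\eta^{10}\quad\text{for }i\in S_j,
\end{equation}
and the other entries are zero. Keep the rows of $\hat X$ with at least $\theta p/4$ nonzero entries. A row that is not of the form $o(i)$
gets entries only from irregular columns, so at most $m+m/\sigma$ rows are kept. In each row, clip the entries at $\sigma$ times the median
magnitude of its nonzero entries.

\medskip\noindent\emph{Lost atoms.}
Say that column $j$ \emph{involves} $i$ if $i\in S_j$ or $\hat X_{o(i)j}\ne0$. Call an atom \emph{lost} if more than $\sigma^{-3}\theta p$
irregular columns involve it. This includes the atoms that occur in no regular column. A column involves at most $2s$ atoms, so at most
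$4\sigma^{-6}m$ atoms are lost. Next, repeatedly declare lost any atom that shares more than $\sigma^{-3}\theta p$ supports with lost atoms.
If the set $Z$ of lost atoms ever reached size $8\sigma^{-6}m$, at least half of it would have been added in this way. Then {\bf(P1)} would
give
\[ \sigma^{-3}\theta|Z|\le\mathbf1_Z^TC\mathbf1_Z\le\theta|Z|\,(8\sigma^{-5}+D^{-20}), \]
which is false. So fewer than $m/\sigma$ atoms are lost in the end.

Let $J$ consist of the irregular columns and the columns containing a lost atom. An atom $i$ that is not lost is involved in at most
$2\sigma^{-3}\theta p$ columns of $J$. So its row is kept and has median magnitude $\Theta(|\lambda_i|)$. Clipping therefore preserves
\eqref{eq:xhat}, and all entries of the row are $O(\sigma|\lambda_i|)$.

\medskip\noindent\emph{Regression.}
For each coordinate $e\in[n]$, minimize $\sum_j|Y_{ej}-\sum_o\hat A_{eo}\hat X_{oj}|$ over $|\hat A_{eo}|\le2\kappa$, to additive error
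$\eta^{10}$. Output the columns of $\hat A$.

Fix $e$. Put $\Delta_i=\lambda_i\hat A_{e\,o(i)}-A_{ei}$ if $i$ is not lost, and $\Delta_i=0$ otherwise. Consider replacing $\hat A_{e\,o(i)}$ by
$A_{ei}/\lambda_i$ for every atom that is not lost. This raises the loss on $J$ by at most $O(\sigma^{-2}\theta p)\|\Delta\|_1$. By
\eqref{eq:xhat}, it lowers the loss outside $J$ by at least
\[ \sum_{j\notin J}|\ip{\Delta,x_j}|-\eta^8(1+\|\Delta\|_1)
\ge\|X^T\Delta\|_1-O(\sigma^{-2}\theta p)\|\Delta\|_1-\eta^8. \]
By Fact~\ref{fact:l1}, $\|X^T\Delta\|_1\ge\Omega(\sigma^{-1/2}\theta p)\|\Delta\|_1$. The total loss cannot drop by more than $\eta^{10}$, so
$\|\Delta\|_1\le\eta$. This holds for every $e$. Hence each atom $i$ that is not lost is within $\sqrt n\,\eta\le\rho$ of $\lambda_i$ times column
$o(i)$ of $\hat A$.
\end{proof}

\appendix
\section{A lower bound on the dimension of the exceptional subspace}\label{app:lower}

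The lists of Theorem~\ref{thm:summands} contain almost every atom, up to scale and modulo $H$. We show that no algorithm can achieve this
with a very small $H$, whatever its running time.

\begin{theorem}
Fix a constant $C$, and let $r\le\theta m/\log^2m$ divide $m$. There is a distribution over dictionaries in $\R^{2r\times m}$, with unit atoms at
pairwise angles at least $1/m$, that has the following property in the Bernoulli-gaussian model. Suppose an algorithm takes $m^C$ samples and
outputs a subspace $H$ with $\dim H\le r/10$ and a list of $m^C$ vectors. Then with probability $1-o(1)$, at most $m/5$ atoms are within
$m^{-C-2}$ of $H+\spn(v)$ for some $v$ in the list.
\end{theorem}

\begin{proof}
Split $\R^{2r}$ into $r$ orthogonal planes and let $m'=m/r$. In each plane place $m'$ atoms at the angles $\varphi+\pi u/m'$, $0\le u<m'$, where
the offsets $\varphi$ of the planes are independent and uniform. Given the offsets, the components of a sample in different planes are
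independent.

Consider one plane. Given the support, the component is a centered gaussian. By the Chernoff bound, its covariance has condition number at most
$2$, except with probability $e^{-\Omega(\theta m')}$. In polar coordinates $(t,\psi)$ such a gaussian has density
\[ \frac{\sqrt{a^2-b^2}}{\pi}\exp\big(-t^2(a+b\cos2(\psi-\psi_0))\big),\qquad0\le b\le a/3. \]
This is analytic in $\psi$, and for $|\mathrm{Im}\,\psi|\le1/2$ its modulus is at most $\frac a\pi e^{-at^2/3}$. So its $l$th angular Fourier
component has $L_1$ norm $O(e^{-|l|/2})$. The mixture of these well-conditioned gaussians is invariant under rotation by $\pi/m'$, so only
multiples of $2m'$ occur among its frequencies. It is therefore within $O(e^{-m'})$ in $L_1$ of its average over all rotations, which does not
depend on $\varphi$.

Since $m'\ge\theta m'\ge\log^2m$, summing over the planes and the samples shows that the input is within total variation distance $o(1)$ of an
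input independent of the offsets. We may thus treat $H$ and the list as fixed. At most $r/5$ planes $W$ have $\|P_HP_W\|_F^2\ge1/2$. For any other
plane and any $v$, the map $P^\perp_{H+\spn(v)}P_W$ has squared Frobenius norm at least $1/2$, and hence a singular value at least $1/2$. A uniformly
random unit vector of that plane is then within $m^{-C-2}$ of $H+\spn(v)$ with probability $O(m^{-C-2})$. A union bound over the atoms and the list
completes the proof.
\end{proof}

\end{document}
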